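# Scale and curvature thresholds for computing principal geodesic analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal geodesic analysis (PGA) is usually replaced by principal component analysis (PCA) in a tangent space, and much work has gone into correcting this approximation for curvature. This paper determines, in spaces of constant curvature, how much an efficient correction can guarantee. On spheres the optimal residual can be attained within a factor $1+\epsilon$ in polynomial time, for data of any scale and submanifolds of any dimension. In hyperbolic space, for data within distance $\rho$ of the mean, tangent PCA is within a factor $(\sinh\rho/\rho)^2$ of optimal. Under the Small Set Expansion Hypothesis no polynomial-time algorithm guarantees a smaller factor. A converse is also proved: estimating the residual within a smaller factor is equivalent to solving the small set expansion problem. Lower bounds are also obtained for positive definite matrices and for the projected variance form of PGA.

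## 1. Introduction

*Principal geodesic analysis* (PGA), introduced in [8, 9], reduces the dimension of manifold-valued data by fitting submanifolds swept out by geodesics through the intrinsic mean. In practice one usually maps the data to the tangent space at the mean and applies principal component analysis there. We call this *tangent PCA*.

The question of when exact PGA is worth its cost was raised in [19]. Local optimization methods were given in [4, 20]. In [6, 21] the squared distance was replaced by losses that lead to eigenvalue problems. In [14], Lazar and Lin expanded PGA in a scaling parameter and obtained closed-form curvature corrections to tangent PCA. Their corrections divide by gaps between covariance eigenvalues, and so do not apply uniformly. This leaves a basic question. Can some efficient method guarantee a better fit than tangent PCA does, and if so, how much better?

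The expansion in [14] suggests that the answer depends on the sign of the curvature. In constant curvature $K$, suppose a point lies at distance $\rho$ from the mean and a fraction $t$ of its squared tangent norm is unexplained. Its squared residual is then
$$\rho^2t-\tfrac13K\rho^4\,t(1-t)+O(\rho^6).$$
The correction is convex in $t$ when $K>0$ and concave when $K<0$. We show that this difference decides the question at every scale. With
$$\alpha(\rho)=(\sinh\rho/\rho)^2,$$
the results for data within distance $\rho$ of the mean are as follows.

| Space | Best factor attainable in polynomial time | Result |
|---|---|---|
| Sphere $S^n$ | $1+\epsilon$, for every $\epsilon>0$ | Theorem 1 |
| Hyperbolic space $\mathbb H^n$ | $\alpha(\rho)$, attained by tangent PCA | Theorem 2 |
| Positive definite matrices $P(n)$ | between $\alpha(\rho/2)$ and $\alpha(\rho)$ | Theorem 3 |

The lower bounds in the table assume the Small Set Expansion Hypothesis of [16]. An assumption of this kind cannot be avoided, because Theorem 2 is an equivalence. Assuming only $\mathrm P\ne\mathrm{NP}$, we show that the conclusion of Theorem 1 fails in $\mathbb H^n$ at every scale.

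The closest earlier results concern Euclidean subspace fitting. For sums of $p$th powers of distances, the approximation schemes of [18] take time exponential in the subspace dimension. For $p>2$, convex relaxation gives a constant factor in every dimension [7], and an approximation scheme would imply $\mathrm P=\mathrm{NP}$ [10]. Our spherical algorithm uses a relaxation as in [7], a variant of the rank reduction in [15, 22], and a search over spans of few data points in the spirit of [18].

In [11], small set expansion was reduced to finding a subspace that contains many data points exactly. Our first reduction builds on that idea, but must also control points that are only near the subspace. A related link between expansion and fourth moments appears in [1].

*1.1. Outline*

Section 2 fixes notation. Section 3 bounds the error of tangent PCA and builds data sets from graphs. Section 4 gives the approximation scheme on spheres. Section 5 proves the threshold in hyperbolic space and its converse. Section 6 treats positive definite matrices, and Section 7 discusses what remains open.

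## 2. Notations and Definitions

Let $M$ be a Riemannian manifold with distance $\mathrm d$, exponential map $\mathrm{Exp}$ and log map $\mathrm{Log}$. The spaces $S^n$ and $\mathbb H^n$ have curvature $1$ and $-1$. Other curvatures follow by rescaling. All projectors are orthogonal, and $\Pi_E$ is the projector onto $E$. For matrices, $\|\cdot\|$ is the operator norm and $\le$ is the semidefinite order.

**Definition 1.** Let $p_1,\dots,p_N\in M$ have intrinsic mean $\mu$, and let $1\le k<\dim M$. For a $k$-dimensional subspace $V\subset \mathrm T_\mu M$, let $H(V)=\mathrm{Exp}_\mu(V)$ and let $P=\Pi_{V^\perp}$, which has rank $m=\dim M-k$. The *residual* and the *optimal residual* are
$$F(P)=\sum_{i=1}^N \mathrm d\{p_i,H(V)\}^2,\qquad \mathrm{OPT}=\min_{\operatorname{rank}P=m}F(P).$$

In [14] the directions spanning $V$ are chosen one at a time. That agrees with Definition 1 for $k=1$. In general it produces one of the subspaces competing in the minimum.

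**Definition 2.** The data have *scale* $\rho$ if $p_i=\mathrm{Exp}_\mu(\rho q_i)$ with $\|q_i\|\le1$. Let $C=\sum_iq_iq_i^\top$ have eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and put
$$\lambda=\lambda_m,\qquad \Lambda=\lambda_1+\dots+\lambda_m=\min_{\operatorname{rank}P=m}\operatorname{tr}(CP).$$
*Tangent PCA* returns a projector $P_0$ attaining this minimum.

**Definition 3.** An algorithm *approximates* PGA within a factor $c$ if it returns $P$ with $F(P)\le c\,\mathrm{OPT}$. It *estimates* PGA within a factor $c$ if it returns a number in $[\mathrm{OPT},c\,\mathrm{OPT}]$.

The input consists of $n$, $k$ and the data in rational coordinates centered at $\mu$. The scale $\rho$ is a fixed rational number, and we write $\alpha=\alpha(\rho)$. Our hard data sets are invariant under $q\mapsto-q$, so $\mu$ is their intrinsic mean.

As in [7, 22], spectral decompositions and convex programs are treated as exact steps. They can be computed to polynomially many bits in polynomial time, and our estimates tolerate errors that are a small multiple of $\Lambda$. If $\Lambda=0$ then tangent PCA is exact, so we assume $\Lambda>0$.

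**Definition 4.** Let $A$ be the adjacency matrix of a regular multigraph divided by its degree, with loops allowed. For a positive integer $s$ put
$$\sigma(A,s)=\max_{|S|=s}\ \mathbf 1_S^\top A\mathbf 1_S/s .$$
For $0<\eta<1/2$, the *small set expansion problem* $\mathrm{SSE}(\eta)$ is to distinguish $\sigma\ge1-\eta$ from $\sigma\le\eta$, given $s$ and the list of edges.

The *Small Set Expansion Hypothesis* [16, 17] states that for every $\eta$ this problem is NP-hard, even when $s$ is a suitable fixed fraction of the number of vertices.

## 3. Tangent PCA and data from graphs

The guarantee for tangent PCA is a direct consequence of standard comparison geometry.

**Proposition 1.** Let $M$ be complete and simply connected, with sectional curvatures in $[-1,0]$. If $\|q\|\le1$ and $t=\|Pq\|^2$, then
$$\rho^2t\le \mathrm d\{\mathrm{Exp}_\mu(\rho q),H(V)\}^2\le\rho^2\min(1,\alpha t).\tag{1}$$
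Hence $\rho^2\Lambda\le\mathrm{OPT}\le F(P_0)\le\alpha\rho^2\Lambda$ for data of scale $\rho$.

PROOF. By the Rauch comparison theorem [5], the singular values of the differential of $\mathrm{Exp}_\mu$ at $x$ lie between $1$ and $\sinh\|x\|/\|x\|$. Thus $\mathrm{Log}_\mu$ is 1-Lipschitz, which gives the lower bound. The segment from $\rho q$ to $\rho(q-Pq)\in V$ lies in the ball of radius $\rho$, so its image has length at most $\rho\sqrt{\alpha t}$. The distance is also at most $\rho$, since $\mu\in H(V)$. ∎

The next lemma produces data on which all subspaces are equally good in the tangent space. The curvature term that separates them encodes expansion.

**Lemma 1.** Fix $\eta$. From an instance $(A,s)$ with $g$ vertices and $2\le s<g$, one can construct in polynomial time an integer $m\ge 3/\eta$ and rational unit vectors $q_1,\dots,q_N\in\mathbb R^n$ with the following properties.

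1. The list is invariant under $q\mapsto-q$, and $C$ is a multiple of the identity.
2. If $\sigma(A,s)\ge1-\eta$, some projector $P$ of rank $m$ has $\sum_i\langle q_i,Pq_i\rangle^2\ge(1-2\eta)\Lambda$.
3. If $\sigma(A,s)\le\eta$, then $\sum_i\langle q_i,Xq_i\rangle^2\le7\eta\Lambda$ whenever $0\le X\le I$ and $\operatorname{tr}X\le m$.

PROOF. Fix a perfect square $h\ge3/\eta$ and put $n=gh$ and $m=sh$. Index the standard basis of $\mathbb R^n$ by pairs $(u,j)$, with $u$ a vertex and $1\le j\le h$. Choose a uniform vertex $v$, independent random neighbors $u_1,\dots,u_h$ of $v$, and independent signs, and set
$$q=h^{-1/2}\sum_{j=1}^h\pm e_{(u_j,j)}.$$
Let the $q_i$ list the polynomially many equally likely outcomes. Then $\mathbb E\,qq^\top=I/n$. This gives the first property and $\Lambda=Ns/g$.

For the second, let $S$ attain $\sigma$ and let $P$ project onto the coordinates $(u,j)$ with $u\in S$. Given $v$, the mean of $\langle q,Pq\rangle$ is $(A\mathbf 1_S)_v$. Therefore
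$$\mathbb E\langle q,Pq\rangle^2\ge\frac{\|A\mathbf 1_S\|^2}{g}\ge\frac{(\mathbf 1_S^\top A\mathbf 1_S)^2}{sg}\ge(1-\eta)^2\frac sg .$$

For the third, let $z_u$ be the average over $j$ of the diagonal entries of $X$ at $(u,j)$. Then $0\le z_u\le1$ and $\sum_u z_u\le s$. Write $X_{jl}$ for the entry of $X$ in row $(u_j,j)$ and column $(u_l,l)$.

Over the signs, $\langle q,Xq\rangle$ has mean $h^{-1}\sum_jX_{jj}$. Its variance is $2h^{-2}\sum_{j\ne l}X_{jl}^2$, which is at most $2h^{-2}\sum_jX_{jj}$ because $X^2\le X$. Given $v$, the $X_{jj}$ are independent and lie in $[0,1]$. Their average has mean $(Az)_v$ and variance at most $(Az)_v/h$. Hence
$$\mathbb E\langle q,Xq\rangle^2\le(\|Az\|^2+3s/h)/g .$$

The vector $Az$ also has entries in $[0,1]$ with sum at most $s$. By bilinearity there are sets $S,T$ of size $s$ such that, with $U=S\cup T$,
$$\|Az\|^2\le\mathbf 1_T^\top A\mathbf 1_S\le\mathbf 1_U^\top A\mathbf 1_U.$$
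A random $s$-subset of $U$ contains any given one or two elements of $U$ with probability at least $(s-1)/(4s-2)\ge1/6$. So $\mathbf 1_U^\top A\mathbf 1_U\le6\eta s$, and the third property follows. ∎

The excluded cases $s=1$ and $s=g$ of $\mathrm{SSE}(\eta)$ are trivial.

## 4. PGA in $S^n$

**Theorem 1.** For every $\epsilon>0$, a deterministic polynomial-time algorithm approximates PGA in $S^n$ within a factor $1+\epsilon$, for all data and all $k$. The exponent of the running time is bounded by a polynomial in $1/\epsilon$.

The proof has two cases. If $\lambda$ is a small fraction of $\Lambda$, we round a convex relaxation. Otherwise only boundedly many residual directions are in doubt, and we search for them.

*4.1. Residuals in $S^n$*

Let $x_i=p_i-\langle p_i,\mu\rangle\mu\in\mathrm T_\mu S^n$, so that $\|x_i\|\le1$. The submanifold $H(V)$ is the great subsphere in $\mathbb R\mu\oplus V$, and
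$$\mathrm d\{p_i,H(V)\}=\arcsin\|Px_i\| .$$
In this section $C$, $\lambda$ and $\Lambda$ are formed from the $x_i$. It suffices to obtain a factor $1+O(\epsilon)$ for $\epsilon<1/10$.

The function $f_0(s)=\arcsin^2\sqrt s=s+s^2/3+\cdots$ has nonnegative Taylor coefficients with sum $\pi^2/4$. The quotient $f_0(s)/s$ is at least $1$ and is Hölder continuous of order $1/2$ on $[0,1]$. Hence
$$f(s)=f_0\{(1-\epsilon^2)s\}/(1-\epsilon^2)$$
satisfies $f\le f_0\le\{1+O(\epsilon)\}f$. Also $f(0)=0$, $f'(0)=1$ and $0\le f''\le2B$, where $1\le B=O(\epsilon^{-4})$.

We may therefore minimize the convex function
$$\Phi(X)=\sum_if(\langle x_i,Xx_i\rangle),\qquad 0\le X\le I,$$
over projectors of rank $m$. Call the minimum $\Phi^*$ and put $L=1+2B$. Since $1\le f'(s)\le1+2Bs$,
$$\operatorname{tr}\{C(X'-X)\}\le\Phi(X')-\Phi(X)\le L\operatorname{tr}\{C(X'-X)\}\quad\text{if }X\le X',\tag{2}$$
and in all cases
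$$\Phi(X')-\Phi(X)\le\operatorname{tr}\{C(X'-X)\}+B\sum_i\left|\langle x_i,X'x_i\rangle^2-\langle x_i,Xx_i\rangle^2\right|.\tag{3}$$
In particular $\Lambda\le\Phi^*\le L\Lambda$.

*4.2. Rounding a convex relaxation*

**Lemma 2.** Let $d=\lceil2B/\epsilon\rceil$. A projector $P$ of rank $m$ with $\Phi(P)\le(1+\epsilon)\Phi^*+Ld\lambda$ can be found in polynomial time.

PROOF. Let $X_0$ minimize $\Phi$ on $\mathcal F=\{0\le X\le I,\ \operatorname{tr}X=m\}$. Define
$$G(X)=\Phi(X_0)+\langle\nabla\Phi(X_0),X-X_0\rangle+B\sum_i\langle x_i,(X-X_0)x_i\rangle^2+\epsilon\operatorname{tr}\{C(X-X^2)\}.$$
Then $\Phi\le G$ on $\mathcal F$ by Taylor's theorem, and $G(X_0)\le(1+\epsilon)\Phi^*$.

Given $X\in\mathcal F$, let $E$ be the span of its eigenvectors with eigenvalues in $(0,1)$. Suppose $e=\dim E>d$. For a symmetric traceless $Y$ supported on $E$, the coefficient of $\tau^2$ in the quadratic $G(X+\tau Y)$ is
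$$B\sum_i\langle x_i,Yx_i\rangle^2-\epsilon\operatorname{tr}(CY^2).\tag{4}$$
If $Y$ is a standard Gaussian element of this space of matrices, then
$$\mathbb E\langle x,Yx\rangle^2=\frac{e-1}{e}\|\Pi_Ex\|^4,\qquad \mathbb E\,Y^2=\frac{(e-1)(e+2)}{2e}\Pi_E .$$
Since $\sum_i\|\Pi_Ex_i\|^4\le\operatorname{tr}(C\Pi_E)$ and $\epsilon(e+2)\ge2B$, the mean of (4) is not positive.

An eigenvector computation therefore finds $Y\neq0$ for which (4) is not positive. Then $G$ is concave on the segment in which the line $X+\tau Y$ meets $\mathcal F$. Moving to the better endpoint does not increase $G$, and it lowers $\dim E$.

Starting from $X_0$, at most $n$ such steps give $X$ with $\dim E\le d$ and $\Phi(X)\le(1+\epsilon)\Phi^*$. Let $Q\le X$ project onto the eigenspace of $X$ for the eigenvalue $1$. Its rank is $m-j$ with $0\le j\le d$. The span of the first $m$ eigenvectors of $C$ meets $\ker Q$ in dimension at least $j$. Add $j$ of these dimensions to $Q$. By (2) this costs at most $Ld\lambda$. ∎

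Put $K=Ld/\epsilon$. Lemma 2 proves Theorem 1 when $\Lambda\ge K\lambda$.

*4.3. Searching for the remaining directions*

Now assume $\Lambda<K\lambda$. Put $\beta=\epsilon/L$ and $\zeta=\beta^2/(L^2K)$. Let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projectors of $C$ for eigenvalues below, in and above the interval $[\zeta\lambda,\lambda/\zeta]$. Put $r=m-\operatorname{rank}\Pi_-$. Since $r\zeta\lambda\le\Lambda$, we have $1\le r\le K/\zeta$.

**Lemma 3.** Some projector $Q\le\Pi_0$ of rank $r$ satisfies $\Phi(\Pi_-+Q)\le\{1+O(\epsilon)\}\Phi^*$.

PROOF. Let $P$ attain $\Phi^*$. First,
$$\|P\Pi_+\|^2\le\operatorname{tr}(P\Pi_+)\le\zeta\operatorname{tr}(CP)/\lambda\le\zeta LK\le\beta^2 .$$

Next we bound $\|(I-P)\Pi_-\|$. By the min-max principle, the range of $P$ contains a unit vector $a$ with $\langle a,Ca\rangle\ge\lambda$. For a unit vector $b\in\ker P$, the projector $P-aa^\top+bb^\top$ is no better than $P$. So (2) gives $\langle b,Cb\rangle\ge\lambda/L$.

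The gradient $\Gamma=\nabla\Phi(P)$ satisfies $C\le\Gamma\le LC$. It commutes with $P$, because $\Phi$ is stationary under rotations of $P$. For a unit vector $w$ in the range of $\Pi_-$, it follows that
$$(\lambda/L)\|(I-P)w\|^2\le\langle(I-P)w,\Gamma(I-P)w\rangle\le\langle w,\Gamma w\rangle\le L\zeta\lambda .$$
Thus $\|(I-P)\Pi_-\|\le\beta$.

Let $X=\Pi_-P\Pi_-+\Pi_0P\Pi_0+\Pi_+P\Pi_+$. Then $\operatorname{tr}(CX)=\operatorname{tr}(CP)$, and the two bounds give $\|X-P\|\le2\beta$. The spectral projector $P'$ of $X$ for eigenvalues above $1/2$ therefore has rank $m$, and
$$\|P'-P\|\le4\beta,\qquad P'\le X/(1-2\beta).$$
The first block of $X$ is at least $1-\beta^2$ and the last is at most $\beta^2$. So $P'=\Pi_-+Q$ with $Q\le\Pi_0$. By (3), $\Phi(P')-\Phi(P)\le O(L\beta)\operatorname{tr}(CP)=O(\epsilon)\Phi^*$. ∎

**Lemma 4.** Let $Q$ be as in Lemma 3. In polynomial time one can list subspaces $T$ of the range of $\Pi_0$, of dimension bounded by a polynomial in $1/\epsilon$, with the following property. One of them contains the range of a projector $Q'$ of rank $r$ with
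$$\Phi(\Pi_-+Q')\le\{1+O(\epsilon)\}\Phi(\Pi_-+Q).$$

PROOF. Split the range of $\Pi_0$ into spectral subspaces $W_1,\dots,W_J$ of $C$, on each of which the eigenvalues agree within a factor $1+\epsilon$. We can take $J=O\{\epsilon^{-1}\log(1/\zeta)\}$. Let $\ell$ be the least positive integer with
$$\tau:=2J\{3r^2/(\zeta\ell)\}^{1/4}\le\epsilon/B .$$
If $\dim W_j\le2r\ell$, put $T_j=W_j$. Call the other indices $j$ large.

For large $j$ we build a subspace $E_j\subset W_j$, starting from $E_j=0$. Let $W_j'$ be its orthogonal complement in $W_j$, and let $z_{ij}=\Pi_{W_j'}x_i$. While some $i$ has $\|Qz_{ij}\|^2>1/\ell$, adjoin $z_{ij}$ to $E_j$. Each step raises $\operatorname{tr}(Q\Pi_{E_j})$ by more than $1/\ell$, and this trace is at most $r$.

At the end $\|Qz_{ij}\|^2\le1/\ell$ for all $i$, and $E_j$ is spanned by at most $r\ell$ of the vectors $\Pi_{W_j}x_i$. The algorithm does not know $Q$, so it tries all of the at most $(N+1)^{Jr\ell}$ possibilities for the $E_j$. Consider the correct one.

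Choose $r$ mutually orthogonal subspaces of $W_j'$, each of dimension $\ell$. In each, let $v$ be $\ell^{-1/2}$ times a randomly signed sum of an orthonormal basis. Since $C\le\lambda/\zeta$ on $W_j$, the fourth moment bound for random signs gives
$$\mathbb E\sum_i\langle x_i,v\rangle^4\le3\lambda/(\zeta\ell).$$
Trying all $2^\ell$ sign patterns finds a $v$ meeting this bound. Let $R_j$ be the span of the $r$ vectors so found. Put $T_j=E_j\oplus R_j$ and $T=\bigoplus_jT_j$. For large $j$ we now have
$$\sum_i\|Qz_{ij}\|^4\le\frac{r\lambda}{\zeta\ell},\qquad\sum_i\|\Pi_{R_j}x_i\|^4\le\frac{3r^2\lambda}{\zeta\ell}.\tag{5}$$

Choose an orthogonal map $U$ that preserves each $W_j'$, is the identity on the complement of their sum, and sends $\Pi_{W_j'}(\operatorname{range}Q)$ into $R_j$. The range of $Q'=UQU^\top$ lies in $T$. Since $U$ preserves every $W_j$, we have $\operatorname{tr}(CQ')\le(1+\epsilon)\operatorname{tr}(CQ)$.

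Put $a_i=\|(\Pi_-+Q)x_i\|$ and $a_i'=\|(\Pi_-+Q')x_i\|$. The vector $x_i-\sum_jz_{ij}$ is fixed by $U$, so its images under $Q$ and $Q'$ have the same norm. Also $\|Q'z_{ij}\|\le\|\Pi_{R_j}x_i\|$. Hence
$$|a_i-a_i'|\le\sum_{j\text{ large}}\left(\|Qz_{ij}\|+\|\Pi_{R_j}x_i\|\right).$$
Write $\Phi_1=\Phi(\Pi_-+Q)$, which is at least $\lambda$. In the $\ell^4$ norm, $\|a\|_4\le\Phi_1^{1/4}$, and (5) gives $\|a-a'\|_4\le\tau\Phi_1^{1/4}$. By Hölder's inequality,
$$\sum_i|a_i^4-(a_i')^4|\le4\tau(1+\tau)^3\Phi_1.$$
The lemma now follows from (3). ∎

PROOF OF THEOREM 1. It remains to treat the case $\Lambda<K\lambda$. For each listed $T$, take a net of mesh $\epsilon\zeta/(L\dim T)$ in the projectors of rank $r$ with range in $T$. Its size depends only on $\epsilon$. Moving $Q'$ to the nearest net point changes $\Phi(\Pi_-+Q')$ by at most $\epsilon\lambda\le\epsilon\Phi^*$. By Lemmas 3 and 4, the best net point is within a factor $1+O(\epsilon)$ of $\Phi^*$. Finally, $J$, $r$ and $\ell$ are bounded by polynomials in $1/\epsilon$. ∎

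**Remark 4.1.** The proof uses only $\|x_i\|\le1$. Taking $x_i=p_i\in\mathbb R^{n+1}$ gives the same result for great subspheres that need not contain the mean. This covers the first principal component geodesic of [12] and each great subsphere step of [13].

## 5. PGA in $\mathbb H^n$

**Theorem 2.** Fix $\rho>0$. The following are equivalent.

(a) For some $c<\alpha(\rho)$, PGA for data of scale $\rho$ in $\mathbb H^n$ can be estimated within a factor $c$ in polynomial time.

(b) For some $\eta$, the problem $\mathrm{SSE}(\eta)$ can be solved in polynomial time.

Under the Small Set Expansion Hypothesis it is NP-hard to estimate or approximate PGA for such data within any factor $c<\alpha(\rho)$. Tangent PCA attains the factor $\alpha(\rho)$.

From here on, constants in $O(\cdot)$ depend only on $\rho$.

*5.1. Residuals in $\mathbb H^n$*

Let $0<\|q\|\le1$, and put $r=\rho\|q\|$, $t=\|Pq\|^2$ and $u=\|q\|^2-t$. The submanifold $H(V)$ is totally geodesic. By the hyperbolic law of sines, its distance $\delta$ from $\mathrm{Exp}_\mu(\rho q)$ satisfies
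$$\sinh^2\delta=(t/\|q\|^2)\sinh^2r.\tag{6}$$
The next lemma shows when each side of the bound $t\le\delta^2/\rho^2\le\alpha t$ can be nearly attained.

**Lemma 5.** There is $\kappa=\kappa(\rho)>0$ such that
$$t(1+\kappa u)\le\delta^2/\rho^2\le t\{\alpha-\kappa(1-u)\}.$$

PROOF. Assume $t>0$ and put $R=\delta^2/(\rho^2t)\ge1$. The function $G(y)=2\log(\sinh\sqrt y/\sqrt y)$ vanishes at $0$ and has derivative at least some $c>0$ on $[0,\rho^2]$. By (6), $\log R=G(r^2)-G(\delta^2)$. Hence
$$\alpha-R\ge\log(\alpha/R)=G(\rho^2)-G(r^2)+G(\delta^2)\ge c(\rho^2-r^2+\rho^2t)=c\rho^2(1-u).$$
Since $\sinh^2\sqrt y$ is Lipschitz on $[0,\rho^2]$, there is also $c'>0$ with
$$R-1\ge\log R\ge c(r^2-\delta^2)\ge c'(\sinh^2r-\sinh^2\delta)\ge c'\rho^2u.\qquad∎$$

*5.2. From graphs to PGA*

We prove that (a) implies (b), together with the hardness statement. Take the data $\mathrm{Exp}_\mu(\rho q_i)$ from Lemma 1 and put $t_i=\|Pq_i\|^2$. Then $\sum_i t_i=\Lambda$ for every $P$ of rank $m$. By (6),
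$$F(P)=\sum_it_i\,\omega(t_i),\qquad\omega(t)=\operatorname{arsinh}^2(\sqrt t\sinh\rho)/t .$$
The function $\omega$ is Lipschitz on $[0,1]$, with $\omega(0)=\sinh^2\rho$ and $\omega(1)=\rho^2$.

If $\sigma\ge1-\eta$, some $P$ has $\sum_i t_i(1-t_i)\le2\eta\Lambda$, so
$$\mathrm{OPT}\le\{\rho^2+O(\eta)\}\Lambda .$$
If $\sigma\le\eta$, every $P$ has $\sum_i t_i^2\le7\eta\Lambda$, so
$$\mathrm{OPT}\ge\{\sinh^2\rho-O(\eta)\}\Lambda .$$
For any $c<\alpha$ and small enough $\eta$, an estimate within a factor $c$ separates these cases. So does an approximation, because $F(P)$ can be evaluated by (6).

**Remark 5.1.** The lower bound persists if the fitted totally geodesic submanifold need not contain $\mu$. Such a submanifold lies in one of dimension $k+1$ through $\mu$, for which $\sum_i t_i=(1-1/m)\Lambda\ge(1-\eta)\Lambda$.

In [9], PGA maximizes the *projected variance* $\sum_i\mathrm d\{\mu,\pi_{H(V)}(p_i)\}^2$, where $\pi_{H(V)}$ is nearest point projection. This form also has an exact threshold.

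**Corollary.** For data of scale $\rho$ in $\mathbb H^n$, tangent PCA attains at least the fraction $(\tanh\rho/\rho)^2$ of the largest projected variance in dimension $k$. Under the Small Set Expansion Hypothesis it is NP-hard to guarantee any larger fraction.

PROOF. Now let $t=\|\Pi_Vq\|^2$. The distance $\delta$ from $\mu$ to the projection satisfies $\tanh\delta=(\sqrt t/\|q\|)\tanh r$. Concavity of $\tanh$ gives $t\tanh^2\rho\le\delta^2\le t\rho^2$, which proves the first claim.

For the second, use the data of Lemma 1 with $V$ of dimension $m$. Repeat the argument above with $\omega(t)=\operatorname{artanh}^2(\sqrt t\tanh\rho)/t$. This function is Lipschitz, with $\omega(0)=\tanh^2\rho$ and $\omega(1)=\rho^2$. ∎

*5.3. From PGA to graphs*

We prove that (b) implies (a), which completes the proof of Theorem 2. The data are now arbitrary, and their covariance need not be isotropic.

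Suppose $\mathrm{SSE}(\eta)$ is solvable in polynomial time. Take $\epsilon>0$ small in terms of $\eta$ and $\rho$, and put $\gamma=\sqrt\epsilon$. It suffices to distinguish the cases
$$\text{(i)}\quad\mathrm{OPT}\le(1+\epsilon)\rho^2\Lambda,\qquad\qquad\text{(ii)}\quad\mathrm{OPT}\ge(\alpha-\epsilon)\rho^2\Lambda .$$
Indeed, on any input the answer of such a procedure excludes one of the two cases. With Proposition 1, this estimates $\mathrm{OPT}$ within the factor $\max\{\alpha-\epsilon,\ \alpha/(1+\epsilon)\}$.

First repeat every data point $\lceil1/\epsilon\rceil$ times, which affects neither case. Put $C'=\sum_i(1-\|q_i\|^2)q_iq_i^\top$. With $t_i=\|Pq_i\|^2$ and $u_i=\|q_i\|^2-t_i$, Lemma 5 gives
$$\operatorname{tr}(CP)+\kappa\sum_it_iu_i\le F(P)/\rho^2\le\operatorname{tr}\{(\alpha C-\kappa C')P\}-\kappa\sum_it_i^2 .\tag{7}$$

Let $\Pi_-,\Pi_0,\Pi_+$ now be the spectral projectors of $C$ for eigenvalues below, in and above $[(1-\gamma)\lambda,(1+\gamma)\lambda]$. Put $m'=m-\operatorname{rank}\Pi_-$. Then $1\le m'\le\operatorname{rank}\Pi_0$, and
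$$\operatorname{tr}(C\Pi_-)+(1-\gamma)\lambda m'\le\Lambda.\tag{8}$$
The procedure has three steps.

I. Answer (i) if $\min_P\operatorname{tr}\{(\alpha C-\kappa C')P\}<(\alpha-\epsilon)\Lambda$, or if $\kappa\sum_i\|\Pi_-q_i\|^4>\epsilon\Lambda$. The minimum, over projectors of rank $m$, is a sum of eigenvalues.

II. Otherwise answer (ii) if $\Lambda<1/(2\epsilon)$, or if $\lambda m'<\Lambda/2$.

III. Otherwise put
$$s=\lfloor\Lambda\rfloor,\qquad y_i=\Pi_0q_i,\qquad A_{ij}=\frac{\langle y_i,y_j\rangle^2}{(1+\gamma)\lambda}.$$
Use the algorithm for $\mathrm{SSE}(\eta)$ to answer (i) if $\sigma(A,s)\ge1-\eta/2$, and (ii) if $\sigma(A,s)\le\eta/2$.

In step III we have $s\le N$, and $A$ is symmetric and nonnegative with row sums at most $1$. To turn it into a regular multigraph, take $b=\lceil4N/\eta\rceil$, round the entries down to multiples of $1/b$, and add $b$ new vertices. Join each old vertex to all new ones with equal weights that bring its row sum to $1$. Then complete the rows of the new vertices with equal weights among themselves, loops included. All entries are now multiples of $b^{-3}$. No entry has changed by more than $1/b$, so $\sigma$ has changed by at most $\eta/4$.

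For a set $S$ of $s$ indices put $X_S=\sum_{i\in S}y_iy_i^\top$. Then
$$0\le X_S\le(1+\gamma)\lambda\Pi_0,\qquad\operatorname{tr}X_S\le s,\qquad\mathbf 1_S^\top A\mathbf 1_S=\frac{\operatorname{tr}(X_S^2)}{(1+\gamma)\lambda}.\tag{9}$$

*Correctness in case (ii).* By (7), either condition in step I would give a projector with residual below $(\alpha-\epsilon)\rho^2\Lambda$. For the second condition this projector is $P_0$, since $P_0\ge\Pi_-$. So step I gives no answer, and we may assume that step III is reached.

Suppose some $S$ has $\mathbf 1_S^\top A\mathbf 1_S>\eta s/2$. Let $Q\le\Pi_0$ project onto $m'$ leading eigenvectors of $X_S$, and put $T=\operatorname{tr}(QX_S)$. The leading eigenvalues are at most $2\lambda$. The others are at most $T/m'$, and their sum is at most $s\le2\lambda m'$. Hence
$$\eta\lambda s/2\le\operatorname{tr}(X_S^2)\le4\lambda T,$$
so $T\ge\eta s/8$.

For $P=\Pi_-+Q$ this gives $\sum_it_i^2\ge T^2/s\ge\eta^2\Lambda/128$. By (8), $\operatorname{tr}(CP)\le\{1+O(\gamma)\}\Lambda$. Thus (7) yields
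$$F(P)\le\{\alpha+O(\gamma)-\kappa\eta^2/128\}\rho^2\Lambda .$$
This contradicts (ii) for small $\epsilon$. So $\sigma(A,s)\le\eta/2$, and the answer is correct.

*Correctness in case (i).* We may assume that step I gives no answer. Let $P$ be optimal. The left side of (7) gives
$$\Lambda\le\sum_it_i\le(1+\epsilon)\Lambda,\qquad\sum_it_iu_i\le\epsilon\Lambda/\kappa .$$
The first test in step I gives $\kappa\operatorname{tr}(C'P)\le(\alpha+1)\epsilon\Lambda$. Therefore
$$\sum_it_i(1-t_i)=\sum_it_iu_i+\operatorname{tr}(C'P)=O(\epsilon)\Lambda .$$
In particular some $t_i$ is at least $3/4$. Since the points were repeated, $\Lambda\ge1/(2\epsilon)$, and so $s=\lfloor\Lambda\rfloor\ge(1-2\epsilon)\Lambda$.

Let $S$ index the $s$ largest $t_i$. The weights $st_i/\sum_jt_j$ lie in $[0,1]$ and sum to $s$. Hence
$$\sum_{i\in S}\|Pq_i\|^2\ge s\,\frac{\sum_it_i^2}{\sum_it_i}\ge\{1-O(\epsilon)\}s.\tag{10}$$

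We next show that $q_i$ can be replaced by $y_i$ in (10). In an eigenbasis of $C$,
$$\sum_{a\le m}(\lambda-\lambda_a)(1-P_{aa})+\sum_{a>m}(\lambda_a-\lambda)P_{aa}=\operatorname{tr}(CP)-\Lambda\le\gamma^2\Lambda .$$
All terms on the left are nonnegative. Those belonging to $\Pi_-$ and to $\Pi_+$ give
$$\operatorname{tr}\{(I-P)\Pi_-\}\le\gamma\Lambda/\lambda,\qquad\sum_i\|P\Pi_+q_i\|^2\le2\gamma\Lambda.\tag{11}$$
The second test in step I and the Cauchy–Schwarz inequality give $\sum_{i\in S}\|\Pi_-q_i\|^2=O(\gamma)s$.

Put $Z=\Pi_0P\Pi_0$. By (10), (11) and Minkowski's inequality,
$$\operatorname{tr}(ZX_S)=\sum_{i\in S}\|Py_i\|^2\ge\{1-O(\sqrt\gamma)\}s.\tag{12}$$
By (11) and (8),
$$\operatorname{tr}(Z^2)\le\operatorname{tr}Z\le m'+\gamma\Lambda/\lambda\le\{1+O(\gamma)\}s/\lambda.\tag{13}$$

By (9) and (13), the left side of (12) is at most $(1+\gamma)(\lambda m'+\gamma\Lambda)$. So $\lambda m'\ge\Lambda/2$, and step II gives no answer. Finally,
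$$\operatorname{tr}(X_S^2)\ge\frac{\operatorname{tr}(ZX_S)^2}{\operatorname{tr}(Z^2)}\ge\{1-O(\sqrt\gamma)\}\lambda s .$$
Thus $\sigma(A,s)\ge1-\eta/2$ for small $\epsilon$, and the answer is correct. This proves Theorem 2. ∎

**Remark 5.2.** Statement (b) does not involve $\rho$. An estimate that beats the factor of tangent PCA at one scale would therefore give such an estimate at every scale.

*5.4. A lower bound from $\mathrm P\ne\mathrm{NP}$*

The contrast with spheres does not depend on the Small Set Expansion Hypothesis. We use the result of [2] that, for some $\xi_0>0$, it is NP-hard to find the size $\mathrm{MC}$ of a maximum cut within $\xi_0|E|$ in graphs of maximum degree three with edge set $E$.

**Proposition 2.** For every $\rho>0$ there is $\epsilon>0$ such that estimating PGA within a factor $1+\epsilon$, for data of scale $\rho$ in $\mathbb H^n$, is NP-hard.

PROOF. The function $\varphi(t)=\operatorname{arsinh}^2(\sqrt t\sinh\rho)$ is smooth on $[0,1]$. It is strictly concave, since its derivative is proportional to $\delta/\sinh2\delta$ with $\delta=\sqrt{\varphi(t)}$. Fix $0<\beta<4\varphi(1/2)-2\varphi(1)$. For $2\times2$ matrices $0\le X\le I$ put
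$$\Psi(X)=\varphi(X_{11})+\varphi(X_{22})+\beta\langle w,Xw\rangle,\qquad w=(1,1)/\sqrt2 .$$
Among projectors of rank one with $X_{11}=t$, there is a unique minimizer of $\Psi$, with value
$$\psi(t)=\varphi(t)+\varphi(1-t)+\beta/2-\beta\sqrt{t(1-t)}.$$
Let $\nu=\min\psi$. The square root term and the choice of $\beta$ give $\nu<\psi(0)=\Psi(I)/2<\psi(1/2)$. So the least minimizer $t_0$ is below $1/2$, and the greatest is $1-t_0$.

The concave function $\Theta(X)=\Psi(X)-\nu-(\operatorname{tr}X-1)\Psi(I)/2$ is positive at $0$ and $I$, and nonnegative at projectors of rank one. Hence $\Theta\ge0$. By strict concavity of $\varphi$, its zeros are exactly the minimizing projectors of rank one.

Take a graph of maximum degree three with $g$ vertices, none isolated. Give each vertex $v$ two basis vectors $e_v,e_v'$ of $\mathbb R^{2g}$, and let $m=g$. Use the following weighted tangent vectors, sharing each weight equally between the vector and its negative:

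- $\rho e_v$ and $\rho e_v'$, each with weight $1$;
- $r(e_v+e_v')/\sqrt2$ with weight $\beta/r^2$, for a small $r$;
- $\rho(e_u\pm e_v')/\sqrt2$ and $\rho(e_u'\pm e_v)/\sqrt2$ for each edge $uv$, each with weight $\gamma/2$.

Let $P_v$ be the diagonal block of $P$ at $v$. Since $\sum_v\operatorname{tr}P_v=g$,
$$F(P)=g\nu+\sum_v\Theta(P_v)+\gamma\sum_{uv\in E}\chi_{uv}(P)+O(r^2g),$$
where $\gamma\chi_{uv}(P)$ is the contribution of the edge $uv$, and $0\le\chi_{uv}\le2\rho^2$. If $P$ is block diagonal and each $P_v$ has diagonal $(t_v,1-t_v)$, then $\chi_{uv}(P)$ equals
$$\chi(t_u,t_v)=\varphi\{(1+t_u-t_v)/2\}+\varphi\{(1-t_u+t_v)/2\}.$$

For a general $P$, let $t_v$ be the first entry of a zero of $\Theta$ nearest to $P_v$. The off-diagonal blocks in the rows of $v$ have total squared Frobenius norm $\operatorname{tr}(P_v-P_v^2)$. So, given $\xi>0$, compactness provides $0<\theta\le1$, independent of the graph, such that
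$$|\chi_{uv}(P)-\chi(t_u,t_v)|\le\xi\quad\text{whenever }\Theta(P_u),\Theta(P_v)\le\theta .$$
Take $\gamma=\theta/(6\rho^2)$. Then any term $\Theta(P_v)>\theta$ exceeds the total error on the edges at $v$.

The concave function $\sum_{uv}\chi(t_u,t_v)$ attains its minimum over $[t_0,1-t_0]^g$ at a corner, and each corner comes from a block diagonal $P$ with $\Theta(P_v)=0$. For small $r$ we conclude that
$$\left|\mathrm{OPT}-g\nu-\gamma\{2\varphi(1/2)|E|-\Delta\cdot\mathrm{MC}\}\right|\le2\gamma\xi|E|,$$
where $\Delta=2\varphi(1/2)-\varphi(t_0)-\varphi(1-t_0)>0$ does not depend on $\xi$.

Rational approximation of the boundedly many types of vectors and weights adds an error of at most $\gamma\xi|E|$. Up to a common factor, the weights are then realized by repetition. Since $\mathrm{OPT}=O(|E|)$, for small $\xi$ and then small $\epsilon$ an estimate within a factor $1+\epsilon$ determines $\mathrm{MC}$ within $\xi_0|E|$. ∎

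## 6. PGA in $P(n)$

*6.1. The metric in normal coordinates*

As in [14], give $P(n)$ the metric $\langle X,Y\rangle_p=\frac12\operatorname{tr}(p^{-1}Xp^{-1}Y)$ and take $\mu=I$. In this section the norm of a tangent vector is the Riemannian norm. By the formula for the derivative of the matrix exponential [3, Ch. 6], the differential of $\mathrm{Exp}_I$ at $X$ sends $Y$ to a vector of length $\|S_XY\|$, where
$$S_X=\frac{\sinh(\operatorname{ad}_X/2)}{\operatorname{ad}_X/2},\qquad\operatorname{ad}_XY=XY-YX .$$
The operator $\operatorname{ad}_X$ is self-adjoint with norm at most $2\|X\|$. So $1\le S_X\le\sinh\|X\|/\|X\|$, and (1) holds. The power series also shows that $X\mapsto S_X$, and hence $X\mapsto S_X^{-1}$, is Lipschitz on $\|X\|\le2\rho$ with a constant independent of $n$.

*6.2. The lower bound in $P(n)$*

Here $H(V)$ need not be totally geodesic, and there is no formula like (6).

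**Theorem 3.** For data of scale $\rho$ in $P(n)$, tangent PCA approximates PGA within a factor $\alpha(\rho)$. Under the Small Set Expansion Hypothesis it is NP-hard to estimate or approximate PGA within any factor $c<\alpha(\rho/2)$.

PROOF. The first claim follows from (1). For the second, work in $P(n+1)$ with basis $e_0,\dots,e_n$. The map $q\mapsto\hat q=e_0q^\top+qe_0^\top$ is an isometry from $\mathbb R^n=e_0^\perp$ onto a subspace $W$ of the tangent space. For a unit vector $q$ and $w\perp q$, multiplication gives $\operatorname{ad}_{\hat q}^2\hat w=\hat w$. Thus
$$S_{\rho\hat q}\,\hat w=a\hat w,\qquad a=\sqrt{\alpha(\rho/2)}.\tag{14}$$

Take $q_i$, $m$ and $\Lambda$ from Lemma 1, and use the data $\mathrm{Exp}_I(\rho\hat q_i)$. Let $Y$ run over the matrices $e_je_j^\top$ with $0\le j\le n$ and $e_je_l^\top+e_le_j^\top$ with $1\le j<l\le n$. These form an orthogonal basis of $W^\perp$, with squared norms $1/2$ and $1$. Add $\lceil\alpha\Lambda/\eta\rceil$ copies of each point $\mathrm{Exp}_I(\pm\rho Y)$. We fit a subspace of codimension $m$ and write $t_i=\|P\hat q_i\|^2$.

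If $\sigma\ge1-\eta$, extend the projector from Lemma 1 by zero on $W^\perp$. The added points then lie in $H(V)$. By (1) and the inequality $\min(1,\alpha t)\le t+\alpha t(1-t)$,
$$\mathrm{OPT}\le(1+2\alpha\eta)\rho^2\Lambda.\tag{15}$$

We claim that for every projector $P$ of rank $m$,
$$\sum_it_i^2\le7\eta\Lambda\quad\Longrightarrow\quad F(P)\ge\{a^2-O(\sqrt\eta)\}\rho^2\Lambda.\tag{16}$$
If $\operatorname{tr}(P\Pi_{W^\perp})>\eta$, then by (1) the added points alone contribute at least $\alpha\rho^2\Lambda\ge a^2\rho^2\Lambda$. So assume this trace is at most $\eta$. Then $(1-\eta)\Lambda\le\sum_it_i\le\Lambda$.

Fix $i$ with $t_i>0$, and put $Z=P\hat q_i/\sqrt{t_i}$. Let $\delta_i$ be the distance from $\mathrm{Exp}_I(\rho\hat q_i)$ to $H(V)$. Let $X(\tau)$ be the logarithm of a shortest path from this point to $H(V)$. Along the path $\langle Z,X(\tau)\rangle$ goes from $\rho\sqrt{t_i}$ to $0$. Hence
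$$\rho\sqrt{t_i}\le\int\|S_X^{-1}Z\|\,\|S_XX'\|\,d\tau\le\delta_i\max_\tau\|S_{X(\tau)}^{-1}Z\| .$$

Since $\mathrm{Log}_I$ is 1-Lipschitz, $X(\tau)$ stays within $\delta_i\le\rho\min(1,\sqrt{\alpha t_i})$ of $\rho\hat q_i$. The component of the unit vector $Z$ along $\hat q_i$ has norm $\sqrt{t_i}$. Its component in $W^\perp$ has norm at most $\sqrt\eta$. Equation (14) applies to the rest. So the maximum is at most $1/a+O(\sqrt\eta+\sqrt{t_i})$, and
$$\delta_i^2\ge\rho^2a^2t_i\{1-O(\sqrt\eta+\sqrt{t_i})\}.$$
Summing, and using $\sum_it_i^{3/2}\le(\sum_it_i\sum_it_i^2)^{1/2}$, proves (16).

If $\sigma\le\eta$, Lemma 1 applied to the compression of $P$ to $W$ shows that the hypothesis of (16) always holds. For small $\eta$, (15) and (16) then show that an estimate within a factor $c<a^2$ solves $\mathrm{SSE}(\eta)$. If an approximation $P$ is given instead, test whether $\sum_it_i^2\le7\eta\Lambda$. This holds when $\sigma\le\eta$, and by (15) and (16) it fails when $\sigma\ge1-\eta$. ∎

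## 7. Discussion and conclusions

The curvature terms in [14] have the same leading size on spheres and in hyperbolic space, but their computational effects are very different. On spheres the loss caused by linearization can be removed to any fixed accuracy. In hyperbolic space, if small set expansion is hard, the worst-case factor $1+\rho^2/3+\cdots$ of tangent PCA cannot be lowered at all. This applies to higher-order expansions, to surrogate losses, and to iterative methods stopped after polynomially many steps.

These are worst-case statements in which $n$ and $k$ grow. The data in Lemma 1 have no gaps between covariance eigenvalues, so the results are consistent with the improvements observed in [14] for well separated spectra. The algorithm of Theorem 1 has a large exponent and is not proposed for practical use, although the rounding in Lemma 2 needs only one convex program and a sequence of eigenvector computations.

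Several problems remain. Theorem 3 does not determine the exact threshold in $P(n)$. The proof of Theorem 1 uses convexity of the residual in the projector, and we have no substitute for this in $SO(n)$ or in other spaces of variable nonnegative curvature. Finally, our benchmark is the best subspace of a given dimension. We have not determined the cost of reproducing the full nested sequence of PGA directions.

## References

[1] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, *Hypercontractivity, sum-of-squares proofs, and their applications*, STOC, 2012.

[2] P. Berman and M. Karpinski, *On some tighter inapproximability results*, ICALP, 1999.

[3] R. Bhatia, *Positive definite matrices*, Princeton University Press, 2007.

[4] R. Chakraborty, D. Seo, and B.C. Vemuri, *An efficient exact-PGA algorithm for constant curvature manifolds*, CVPR, 2016.

[5] J. Cheeger and D.G. Ebin, *Comparison theorems in Riemannian geometry*, AMS Chelsea, 2008.

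[6] C. Curry, S. Marsland, and R.I. McLachlan, *Principal symmetric space analysis*, arXiv:1908.04553.

[7] A. Deshpande, M. Tulsiani, and N.K. Vishnoi, *Algorithms and hardness for subspace approximation*, SODA, 2011.

[8] P.T. Fletcher and S. Joshi, *Principal geodesic analysis on symmetric spaces: Statistics of diffusion tensors*, Lecture Notes in Computer Science 3117, Springer, 2004, pp. 87–98.

[9] P.T. Fletcher, C. Lu, and S. Joshi, *Statistics of shape via principal geodesic analysis on Lie groups*, CVPR, 2003.

[10] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, SODA, 2012.

[11] M. Hardt and A. Moitra, *Algorithms and hardness for robust subspace recovery*, COLT, 2013.

[12] S. Huckemann and H. Ziezold, *Principal component analysis for Riemannian manifolds, with an application to triangular shape spaces*, Adv. in Appl. Probab. **38** (2006), 299–319.

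[13] S. Jung, I.L. Dryden, and J.S. Marron, *Analysis of principal nested spheres*, Biometrika **99** (2012), 551–568.

[14] D. Lazar and L. Lin, *Scale and curvature effects in principal geodesic analysis*, J. Multivariate Anal. **153** (2017), 64–82.

[15] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. **23** (1998), 339–358.

[16] P. Raghavendra and D. Steurer, *Graph expansion and the unique games conjecture*, STOC, 2010.

[17] P. Raghavendra, D. Steurer, and M. Tulsiani, *Reductions between expansion problems*, CCC, 2012.

[18] N.D. Shyamalkumar and K. Varadarajan, *Efficient subspace approximation algorithms*, SODA, 2007.

[19] S. Sommer, F. Lauze, S. Hauberg, and M. Nielsen, *Manifold valued statistics, exact principal geodesic analysis and the effect of linear approximations*, ECCV, 2010.

[20] S. Sommer, F. Lauze, and M. Nielsen, *Optimization over geodesics for exact principal geodesic analysis*, arXiv:1008.1902.

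[21] P. Tabaghi, M. Khanzadeh, Y. Wang, and S. Mirarab, *Principal component analysis in space forms*, arXiv:2301.02750.

[22] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala, *Multi-criteria dimensionality reduction with applications to fairness*, NeurIPS, 2019.
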